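# Data Poisons That Resist Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Yu and Gao proposed marking poisoned datasets with a sparse watermark that is read by a linear key. Their key ignores the data, and the poison affects their detection bounds only through a constant. A key fitted to the data can do far better: unpoisoned data in a proper affine subspace of $\mathbb R^d$ need just one marked coordinate. We ask whether a poison, fixed before the watermark and the key, can take this advantage away. We show that it can, even with a vanishing budget.

Consider polynomially many samples $N$ whose clean versions span $r$ dimensions, with $d^{\Omega(1)}\le r\le(1-\Omega(1))d$. If $N+r\le d$, one coordinate suffices against every poison. If $N+r\ge(1+\Omega(1))d$, the worst-case watermarking length is
$$\Theta\big(\min\{1+\epsilon_p\sqrt r/\epsilon_w,\ \log N/\epsilon_w^2\}\big),$$
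where $\epsilon_p$ and $\epsilon_w$ are the poisoning and watermarking budgets. We also find the leading constant when both budgets are $d^{-o(1)}$. For distributions with $r=\Theta(d)$ and $\epsilon_p\le\epsilon_w$, the worst-case detection error at short lengths $q$ is $\Theta(\epsilon_p^2/(\epsilon_w^2q))$, whereas independent noise of the same budget permits exponentially small error.

## 1 Introduction

Data poisoning is now used by data owners as well as by attackers, for example to make personal images useless for training [10]. Such owners need a way to tell legitimate users which samples have been altered. Zhu, Yu and Gao [18] address this with *post-poisoning watermarking*. A third party receives the poisoned data, shifts $q$ coordinates of every sample by at most $\epsilon_w$, and issues a key $\zeta$. A user then tests a sample $x$ by thresholding $\zeta^Tx$.

For $N$ samples, they prove that length $O(\sqrt{d\log N}/\epsilon_w)$ suffices. Their argument for *poisoning-concurrent watermarking* gives $O(\log N/\epsilon_w^2)$, and it also applies after poisoning if the key is restricted to the marked coordinates. Neither bound depends materially on the poison.

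However, these keys are drawn without looking at the data. The third party holds the dataset and can use the unmarked coordinates of the key to cancel it. If the samples lie in a hyperplane, its normal vector detects a one-coordinate watermark perfectly. This raises a new question:

> *Can a poison make an easily watermarked dataset hard to watermark, although the poisoner moves first and the watermarker sees everything?*

There is reason to expect a negative answer. The poisoner chooses only $N$ perturbations, while the watermarker has $\binom dq2^q$ sign patterns and a continuum of keys. Moreover, if $\epsilon_p\ll\epsilon_w$, no perturbation comes close to cancelling a watermark.

In this paper, we show that the answer is positive and determine the size of the effect. In Section 4, we construct fitted keys. If the clean data have dimension $r$, length $O(1+\epsilon_p\sqrt r/\epsilon_w)$ separates all samples, and length $q$ gives error $O(\epsilon_p^2/(\epsilon_w^2q))$ on a distribution.

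In Section 5, we construct poisons that match both bounds against all watermarks and keys simultaneously. For example, fix $\epsilon_w$ and take $N=10d$ and $r=d/10$. Without poison the length is $1$, but a poison of budget $(\log d)/\sqrt d$ can raise it to $\Theta(\log d)$. With any fixed positive budget, a poison can make the best fitted key asymptotically no better than a random one. The poisons come from the off-diagonal part of a covariance matrix, and versions of them apply to every dataset with weakly correlated coordinates.

## 2 Related Work

**Data Poisoning.** The closest work is [18], whose model we adopt. It gives sufficient lengths and leaves necessary conditions open. It considers neither fitted keys nor poisons aimed at the watermark. Wang et al. [17] observe experimentally that unlearnable perturbations added *after* a watermark disturb its extraction. We know of no earlier lower bound for a poisoner who moves first against a fitted key.

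**Watermarking.** Suppressing the host signal is a classical idea, both at the detector [5] and at the embedder [13]. Our fitted keys are of the first kind. In information-theoretic watermarking games [2, 14], the attacker modifies an already marked signal. Here the order is reversed, and the resource being measured is sparsity.

**Geometry of point sets.** If the key must be a sign vector on the marked coordinates, the problem is one of discrepancy [16]. Discrepancy lower bounds do not apply to real keys that read all $d$ coordinates. For those, one needs a polytope inside the cube that contains every sparse sign vector scaled by $\epsilon_w$. Random points do not suggest that $O(d)$ vertices could suffice: Gaussian polytopes with $N/d$ fixed above one have no high-dimensional sections close to a cube [11].

Our construction uses the entropy exponent of random sign polytopes [7]. It also uses the polynomial incidence matrices of [12, 6], read as hash functions in the manner of sketching [4]. Entrywise approximation of the identity by low-rank matrices is classical in the theory of widths [9]. Our contribution is to use the approximation *error* as the poison. The upper bound in Theorem 5.6 is an elementary quantitative relative of results on the cotype of quotient spaces [15], and the count in Proposition 4.1(1) is in the spirit of Cover [3].

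## 3 Preliminaries

### 3.1 Data Poisoning

Clean samples $x_i$ and poisoned samples $x_i'=x_i+\delta_i^p$ lie in $[0,1]^d$, with $\|\delta_i^p\|_\infty\le\epsilon_p\le1$. A dataset or distribution has *dimension at most $r$* if its clean points lie in an affine subspace of dimension $r$.

### 3.2 Watermarking

A watermark of length $q$ is a vector $\delta^w$ with at most $q$ nonzero entries and $\|\delta^w\|_\infty\le\epsilon_w$. We assume $0<\epsilon_w\le1/4$. As in [18], marked samples are not clipped.

Let $\|\zeta\|_{(q)}$ be the sum of the $q$ largest values $|\zeta_j|$, or of all of them if there are fewer than $q$. The best watermark for a key $\zeta$ raises the score by exactly $\epsilon_w\|\zeta\|_{(q)}$.

**Definition 3.1 (Required length).** The *overlap* of a key is
$$h(\zeta)=\max_i\zeta^Tx_i-\min_i\zeta^Tx_i'.$$
The required length $q^*$ is the least $q\ge1$ such that $\epsilon_w\|\zeta\|_{(q)}>h(\zeta)$ for some $\zeta\in\mathbb R^d$. We write $Q(N,d,r,\epsilon_p)$ for the largest $q^*$ over all datasets of size $N$ and dimension at most $r$, and all poisons of budget $\epsilon_p$.

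Thus $q^*\le q$ exactly when some key and some watermark of length $q$ satisfy $\zeta^T(x_j'+\delta^w)>\zeta^Tx_i$ for all $i,j$. This is the criterion of [18, Proposition 4.7].

**Definition 3.2 (Detection error).** For a random clean sample $x$ and its poisoned version $x'$, let
$$\mathrm{err}_q=\inf_{\zeta,\tau}\Big[\mathbb P(\zeta^Tx>\tau)+\mathbb P\big(\zeta^Tx'+\epsilon_w\|\zeta\|_{(q)}\le\tau\big)\Big].$$

Throughout, $\eta\in(0,1/2)$ is fixed, and $c$, $C$ and implied constants depend only on $\eta$. Logarithms are natural. We put
$$I(\beta)=\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta),$$
so that $\beta^2/2\le I(\beta)\le\beta^2$.

### 3.3 Threat Model

A supplier poisons a dataset and submits it to a registry, which must mark it while changing as few coordinates as possible. The supplier would prefer the marking to fail. The registry knows both the clean and the poisoned data, has unlimited computation, and chooses the watermark and the key last. The supplier never sees the key and never touches the data again.

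## 4 Soundness of Fitted Keys

We first establish what the registry can guarantee. Proofs are in Appendix B.1.

### 4.1 Finite Version

We begin with two baselines. The second is the random-key argument of [18, Proposition 4.11] with the exact Chernoff exponent.

**Proposition 4.1 (Baselines).** *Consider a dataset of dimension at most $r$.*

1. *If $r<d$ and there is no poison, or if $N+r\le d$ and the poison is arbitrary, then $q^*=1$.*
2. *For every poison, if $q\le d$ and $qI(\epsilon_w)>\log(2N)$, then $q^*\le q$.*

Projecting a sparse sign vector away from the clean data gives a bound between these two.

**Theorem 4.2 (Fitted key, all samples).** *Let $d$ be sufficiently large, $d^\eta\le r\le(1-\eta)d$ and $N\le d^{1/\eta}$. For every dataset of dimension at most $r$ and every poison, $q^*\le q$ whenever*
$$C\epsilon_p\sqrt r/\epsilon_w<q\le r^{1/4}.$$

### 4.2 Distributional Version

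**Theorem 4.3 (Fitted key, detection error).** *Suppose the clean distribution has dimension at most $(1-\eta)d$, and let $1\le q\le\eta d/2$. For every poison,*
$$\mathrm{err}_q\le\frac{8\epsilon_p^2}{\eta^3\epsilon_w^2q}.$$
*If the coordinates of the poison are independent and centered, then $\mathrm{err}_q\le\exp\big(-\eta q\epsilon_w^2/(4\epsilon_p^2)\big)$.*

**Remark 4.4.** The factor $\sqrt r$ comes from the Cauchy–Schwarz inequality, and the rate $1/q$ from Chebyshev's inequality. The next section shows that neither can be improved.

## 5 Soundness of Poisoning against Watermarking

We now turn to the supplier. Proofs are in Appendices B.2–B.4.

### 5.1 Finite Version

**Definition 5.1 (Spread matrix).** A positive semidefinite matrix $\Sigma$ is *$(\sigma,\mu)$-spread*, for $\sigma,\mu>0$, if $\Sigma_{jj}\ge\sigma^2$ and $|\Sigma_{ij}|\le\mu\Sigma_{jj}$ for all $i\ne j$. Its *residuals* are
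$$\rho_j=e_j-\Sigma e_j/\Sigma_{jj},$$
and they satisfy $\|\rho_j\|_\infty\le\mu$.

A key that cancels data with covariance $\Sigma$ satisfies $\Sigma\zeta=0$, and hence $\zeta^T\rho_j=\zeta^Te_j$. To such a key, the faint pattern $\rho_j$ looks exactly like a unit change in coordinate $j$. This makes the residuals effective poisons.

**Theorem 5.2 (Covariance poison).** *Let $0<\epsilon_p\le\epsilon_w$. Suppose that a subset of the samples has $(\sigma,\mu)$-spread empirical covariance, and that $2d$ other samples lie in $[\epsilon_p,1-\epsilon_p]^d$. Leave the subset unpoisoned, and add the $2d$ vectors $\pm\epsilon_p\rho_j/\mu$ to those other samples, one each. However the remaining samples are poisoned,*
$$q^*>\frac12\min\Big\{\frac{\epsilon_p}{\mu\epsilon_w},\ \frac{\sigma^2}{\epsilon_w^2}\Big\}.$$

**Remark 5.3.** The Gram matrix of $d$ random unit vectors in $\mathbb R^r$ has $\mu=O(\sqrt{\log d/r})$ with high probability. For covariances proportional to it, the first term matches Theorem 4.2 up to a factor $\sqrt{\log d}$.

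Our main theorem removes this factor and the cap $\sigma^2/\epsilon_w^2$ in the worst case. Since $N$ points span fewer than $N$ dimensions, we may assume $r\le N$.

**Theorem 5.4 (Optimal resistance).** *Let $d$ be sufficiently large and $\epsilon_w\ge d^{-\eta/100}$, and suppose that*
$$d^\eta\le r\le(1-\eta)d,\qquad r\le N\le d^{1/\eta},\qquad N+r\ge(1+\eta)d.$$

1. *For every $\epsilon_p\in[0,1]$,*
$$Q(N,d,r,\epsilon_p)=\Theta\left(\min\Big\{1+\frac{\epsilon_p\sqrt r}{\epsilon_w},\ \frac{\log N}{\epsilon_w^2}\Big\}\right).$$
2. *If $d\to\infty$ with $\epsilon_p,\epsilon_w\ge d^{-o(1)}$, then*
$$Q(N,d,r,\epsilon_p)=(1+o(1))\frac{\log N}{I(\epsilon_w)}.$$

**Remark 5.5.** Every dataset in Theorem 5.4 has $q^*=1$ before it is poisoned. Part 2 says that the poison can raise this to the ceiling of Proposition 4.1(2), including the leading constant.

When $N>d$ and the dimension is unrestricted, clean data can be hard on their own. The relevant parameter is then the excess $N-d$.

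**Theorem 5.6 (Full-dimensional data without poison).** *Fix $\epsilon_w$. Let $d\to\infty$, and let $m=N-d$ satisfy $\log m/\log\log d\to\infty$ and $\log m=o(d)$. Then*
$$Q(N,d,d,0)=(1+o(1))\frac{\log(N-d)}{I(\epsilon_w)}.$$

Together, these results give the worst-case length for unrestricted data with $N=\lfloor\alpha d\rfloor$ and fixed positive budgets. For $\alpha<1$, take $r=N$.

| Sample ratio | Without poison | With poison |
|---|---|---|
| $\alpha\le1/2$ | $1$ | $1$ |
| $1/2<\alpha<1$ | $1$ | $\sim\log d/I(\epsilon_w)$ |
| $\alpha>1$ | $\sim\log d/I(\epsilon_w)$ | $\sim\log d/I(\epsilon_w)$ |

### 5.2 Distributional Version

Resistance persists when the detector is allowed to make errors. As in [18, Theorem 4.9], the poison is now drawn from a fixed distribution.

**Theorem 5.7 (Slow decay of the error).** *Let $0<\epsilon_p\le\epsilon_w$.*

1. *If $1\le q\le c\min\{\epsilon_p\sqrt d/\epsilon_w,\ \epsilon_w^{-2}\}$, there are a clean distribution of dimension at most $\eta d$ and a poison independent of the sample such that*
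$$\mathrm{err}_q\ge c\,\frac{\epsilon_p^2}{\epsilon_w^2q}.$$
2. *Let $d\ge4$, and let $x\in[\epsilon_p,1-\epsilon_p]^d$ be any random vector that is symmetric about its mean $\bar x$. Suppose its covariance $\Sigma$ is $(\sigma,\mu)$-spread with $\mu\ge d^{-1/2}$, and that $\mathbb E(\zeta^T(x-\bar x))^4\le K(\zeta^T\Sigma\zeta)^2$ for all $\zeta$. If $1\le q\le c\min\{\epsilon_p/(\epsilon_w\mu\sqrt{\log d}),\ \sigma^2/\epsilon_w^2\}$, then some poison independent of $x$ gives*
$$\mathrm{err}_q\ge\frac{c}{K\mu^2d\log d}\cdot\frac{\epsilon_p^2}{\epsilon_w^2q}.$$

**Remark 5.8.** Take equal budgets, as in the experiments of [18], data of dimension $d/2$ with $d$ large, and a target error $\omega\in[C\epsilon_w^2,1/2]$. The length needed is $1$ without poison and $O(\log(1/\omega))$ under independent centered noise. In the worst case it is $\Theta(1/\omega)$.

**Other types of watermarking.** The lower bounds use only that marking raises a score by at most $\epsilon_w\|\zeta\|_{(q)}$. They therefore hold for sample-wise watermarks read with a common key, even if the marked positions vary. The registry might also erase the poison on the marked coordinates, in analogy with the concurrent scheme of [18]. The bounds then apply with $\epsilon_w+\epsilon_p$ in place of $\epsilon_w$.

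## 6 Conclusion

A fitted key can shorten a watermark to one coordinate, and a poison chosen in advance can remove this gain. We located the sample size at which this becomes possible, and proved matching bounds on the resulting length and detection error.

**Limitation and future works.** The results concern linear detectors and unclipped watermarks, and the fitted-key bounds assume an exact subspace. The tight lower bounds are for worst-case data, while Theorems 5.2 and 5.7(2) apply to given data at some loss. The constants in Theorems 5.4(1) and 5.7 are not optimized, and we report no experiments. The window $N+r=(1+o(1))d$ remains open, as does the exact detection error when $r=o(d)$ or $q\gg\epsilon_w^{-2}$.

## Appendix A. Symbol Table

| Notation | Description |
|---|---|
| $N,\ d,\ r$ | Sample size, ambient dimension, dimension of the clean data |
| $q,\ q^*,\ Q$ | Length, required length, worst-case required length |
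| $h(\zeta)$ | Overlap of the key $\zeta$ |
| $\rho_j$ | Residuals of a spread matrix |
| $x_\circ$ | Center $(1/2,\dots,1/2)$ of the cube |
| $\lVert\zeta\rVert_Y$ | $\max_{y\in Y}\lvert y^T\zeta\rvert$, for a finite set $Y$ |

## Appendix B. Proofs

### B.1 Proofs of Theorems in Section 4

**Proof of Proposition 4.1.** (1) The differences $x_i-x_1$ and $x_i'-x_1'$ span at most $r$ dimensions without poison, and at most $r+N-1$ in general. Under either hypothesis, some $\zeta\ne0$ is orthogonal to all of them. Choose its sign so that $h(\zeta)=\zeta^T(x_1-x_1')\le0$. Then $\epsilon_w\|\zeta\|_{(1)}>h(\zeta)$.

(2) Let $s$ have independent uniform signs on the first $q$ coordinates and zeros elsewhere. Put $u=\operatorname{artanh}\epsilon_w$. For every $z\in[-1,1]^d$,
$$\mathbb E\,e^{u(z^Ts-\epsilon_wq)}\le(e^{-u\epsilon_w}\cosh u)^q=e^{-qI(\epsilon_w)}.\tag{1}$$
Apply Markov's inequality and a union bound to the $2N$ vectors $2(x_i-x_\circ)$ and $-2(x_i'-x_\circ)$. Some $s$ has inner product less than $\epsilon_wq$ with all of them, and then $h(s)<\epsilon_wq=\epsilon_w\|s\|_{(q)}$. ∎

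**The fitted key.** Suppose the clean data have dimension at most $r$, where $0<r\le(1-\eta)d$. Let $\Pi$ be the orthogonal projection onto the directions of their affine hull, and set
$$J=\Big\{j:\Pi_{jj}\le\frac{r}{(1-\eta/2)d}\Big\}.$$
Since $\operatorname{tr}\Pi\le r$, we have $|J|\ge\eta d/2$. Every $j\in J$ satisfies $\Pi_{jj}\le2r/d$ and $\Pi_{jj}\le1-\eta/2$.

For a $q$-subset $W\subset J$ and a sign vector $s$ supported on $W$, define
$$\zeta=s-\Pi s,\qquad A=s^T\zeta=\|\zeta\|_2^2\le\|\zeta\|_{(q)}.$$
The score $\zeta^Tx$ is constant on the clean data. For every $W$, averaging over uniform signs gives
$$\mathbb E_sA=\sum_{j\in W}(1-\Pi_{jj})\ge\eta q/2.\tag{2}$$

**Proof of Theorem 4.2.** Put $w_i=\delta_i^p-\Pi\delta_i^p$. Then $\zeta^T\delta_i^p=s^Tw_i$ and $\|w_i\|_2\le\epsilon_p\sqrt d$. For $j\in J$,
$$|w_{ij}|\le\epsilon_p+\sqrt{\Pi_{jj}}\,\epsilon_p\sqrt d\le3\epsilon_p\sqrt r.$$

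Call $j$ *heavy for $i$* if $|w_{ij}|>\epsilon_pr^{1/4}$. Each $i$ has at most $d/\sqrt r$ heavy coordinates. Let $k=\lceil5/\eta^2\rceil$. A uniform $q$-subset $W\subset J$ contains $k$ of them with probability at most
$$\Big(\frac{2q}{\eta\sqrt r}\Big)^k\le(2/\eta)^kd^{-5/(4\eta)}<1/N.$$
Hence some $W$ contains fewer than $k$ heavy coordinates for every $i$. By (2), we can choose signs on $W$ with $A\ge\eta q/2$. Then
$$h(\zeta)\le\max_i|s^Tw_i|\le3k\epsilon_p\sqrt r+q\epsilon_pr^{1/4}\le(3k+1)\epsilon_p\sqrt r.$$
With $C=2(3k+1)/\eta$, this is less than $\epsilon_w\eta q/2\le\epsilon_w\|\zeta\|_{(q)}$. ∎

**Proof of Theorem 4.3.** Use the fitted key, and let $\tau$ be the constant clean score. There are no false positives, so the error is at most $\mathbb P(\zeta^T\delta^p\le-\epsilon_wA)$.

Choose $W$ and $s$ uniformly, and put $V=\mathbb E_{\delta^p}(\zeta^T\delta^p)^2$. Then
$$\mathbb EV\le\frac q{|J|}\,\mathbb E\|\delta^p-\Pi\delta^p\|_2^2\le\frac{2q\epsilon_p^2}\eta,\qquad\mathbb EA^2\ge\frac{\eta^2q^2}4.$$
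Since $V=0$ whenever $A=0$, some outcome has $A>0$ and $V/A^2\le8\epsilon_p^2/(\eta^3q)$. Markov's inequality for $(\zeta^T\delta^p)^2$ gives the first claim.

For the second claim, take an outcome with $A\ge\eta q/2$. Since $\|\zeta\|_2^2=A$, Hoeffding's inequality bounds the error by $\exp(-\epsilon_w^2A/(2\epsilon_p^2))$. ∎

### B.2 Proof of Theorem 5.2

**Lemma B.1.** *If $\Sigma$ is $(\sigma,\mu)$-spread and $|W|\le k\le1/\mu$, then every $\zeta$ satisfies*
$$\sum_{j\in W}|\zeta_j-\rho_j^T\zeta|\le\sigma^{-1}\sqrt{2k\,\zeta^T\Sigma\zeta}.$$

*Proof.* The left side equals $w^T\Sigma\zeta$, where $w_j=\pm1/\Sigma_{jj}$ on $W$, with suitable signs, and $w_j=0$ elsewhere. We have $w^T\Sigma w\le(k+\mu k^2)/\sigma^2\le2k/\sigma^2$. Apply the Cauchy–Schwarz inequality for $\Sigma$. ∎

**Proof of Theorem 5.2.** Since $h(\zeta)\ge\zeta^T(x_i-x_i')$ for every $i$, the $2d$ poisons give $|\rho_j^T\zeta|\le\mu h(\zeta)/\epsilon_p$ for all $j$. The scores of the unpoisoned subset lie in an interval of length $h(\zeta)$, so their variance satisfies $\zeta^T\Sigma\zeta\le h(\zeta)^2/4$.

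Let $q$ be a positive integer not exceeding the claimed bound. Then $q\le1/\mu$. Applying Lemma B.1 to the $q$ largest coordinates gives, for every $\zeta$,
$$\epsilon_w\|\zeta\|_{(q)}\le\Big(\frac{\epsilon_wq\mu}{\epsilon_p}+\frac{\epsilon_w\sqrt{2q}}{2\sigma}\Big)h(\zeta)\le h(\zeta).\qquad∎$$

### B.3 Proofs of Theorems 5.4 and 5.6

Call $Y\subset[-1,1]^n$ *$(q,\beta)$-blocking* if $\|\zeta\|_Y\ge\beta\|\zeta\|_{(q)}$ for all $\zeta\in\mathbb R^n$. We build a blocking set in low dimension, lift it by hashing, and use the poison to supply the residuals.

We use the ε-net theorem [8, 1] in the following form. For every finitely supported probability measure on $\mathbb R^n$ and every $p\in(0,1/2)$, some $O(np^{-1}\log(1/p))$ points of the support meet every closed halfspace of measure at least $p$.

**Lemma B.2.** *For $0<\beta\le3/4$ and $n,q\ge1$, there is a $(q,\beta)$-blocking set in $\{\pm1\}^n$ of size at most $Cn\exp(qI(\beta)+C\beta\sqrt q)$.*

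*Proof.* Fix $\zeta\ne0$. Choose $s\in\{0,\pm1\}^n$ with at most $q$ nonzero entries and $s^T\zeta=\|\zeta\|_{(q)}$. Let $\nu$ be the product measure on $\{\pm1\}^n$ with mean $\beta s$, and put $\xi=\zeta^T(y-\beta s)$ for $y\sim\nu$.

Each $y_j-\beta s_j$ is centered, is bounded by $2$, and has variance at least $7/16$. Its fourth moment is therefore at most $10$ times its squared variance. By independence, $\mathbb E\xi^4\le10(\mathbb E\xi^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
$$\nu(\xi\ge0)\ge\frac{(\mathbb E|\xi|)^2}{4\,\mathbb E\xi^2}\ge\frac{(\mathbb E\xi^2)^2}{4\,\mathbb E\xi^4}\ge\frac1{40}.$$

The log-density of $\nu$ with respect to the uniform measure is $\Lambda=\sum_j\log(1+\beta s_jy_j)$. Under $\nu$, its mean is at most $qI(\beta)$, and its variance is at most $q(1-\beta^2)\operatorname{artanh}^2\beta\le q\beta^2$. Hence
$$\nu\big(\Lambda>qI(\beta)+9\beta\sqrt q\big)\le1/81.$$
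It follows that the halfspace $\{y:\zeta^Ty\ge\beta\|\zeta\|_{(q)}\}$ has uniform measure at least
$$p=\tfrac1{80}\exp\big(-qI(\beta)-9\beta\sqrt q\big).$$
This holds for every $\zeta\ne0$. The ε-net theorem finishes the proof, because $\log(1/p)\le C(1+\beta\sqrt q)^2$. ∎

**Hashing.** Let $B$ be a prime and $b\ge1$ an integer with $B^{b+1}\ge n$. Assign to the indices $j\in[n]$ distinct polynomials $f_j$ of degree at most $b$ over $\mathbb F_B$. For $t\in\mathbb F_B$, define $H_t:\mathbb R^n\to\mathbb R^B$ by $H_te_j=e_{f_j(t)}$. Put
$$M=\frac1B\sum_tH_t^TH_t,\qquad\mu=b/B.$$
The entry $M_{ij}$ is the fraction of points at which $f_i$ and $f_j$ agree. Thus $M$ is $(1,\mu)$-spread, with residuals $\rho_j=e_j-Me_j$. Each $H_t^T$ maps $[-1,1]^B$ into $[-1,1]^n$, and the ranges of these maps together span at most $B^2$ dimensions.

**Lemma B.3 (Lifting).** *Let $Y_0\subset[-1,1]^B$ be $(q,\beta)$-blocking. The subsets $Y=\{H_t^Ty:t\in\mathbb F_B,\ y\in Y_0\}$ and $Z=\{\rho_j/\mu:j\in[n]\}$ of $[-1,1]^n$ satisfy*
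$$\beta\|\zeta\|_{(q)}\le(1+\mu q^3)\|\zeta\|_Y+\beta q\mu\|\zeta\|_Z\qquad\text{for all }\zeta\in\mathbb R^n.$$

*Proof.* Let $W$ index the $q$ largest coordinates of $\zeta$ in absolute value. We have
$$\zeta_j=\rho_j^T\zeta+\frac1B\sum_t(H_t\zeta)_{f_j(t)}.$$
Take absolute values and sum over $j\in W$. The first terms contribute at most $q\mu\|\zeta\|_Z$.

If $j\mapsto f_j(t)$ is injective on $W$, then
$$\sum_{j\in W}|(H_t\zeta)_{f_j(t)}|\le\|H_t\zeta\|_{(q)}\le\|H_t\zeta\|_{Y_0}/\beta\le\|\zeta\|_Y/\beta.$$
For any other $t$, the sum is at most $q\|\zeta\|_Y/\beta$. These other values form at most a fraction $\mu q^2$ of $\mathbb F_B$. ∎

**Corollary B.4.** *Let $n\ge2$, $0<\beta\le3/4$ and $0<\gamma\le1$, and put $D=(2q^3\lceil\log_2n\rceil/\gamma)^2$. There are $Y,Z\subset[-1,1]^n$ with*
$$|Z|\le n,\qquad\dim\operatorname{span}Y\le D,\qquad|Y|\le CD\exp(qI(\beta)+C\beta\sqrt q),$$
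*such that $\beta\|\zeta\|_{(q)}\le(1+\gamma)\|\zeta\|_Y+\gamma\|\zeta\|_Z$ for all $\zeta$.*

*Proof.* Take $b=\lceil\log_2n\rceil$ and, by Bertrand's postulate, a prime $B\in[bq^3/\gamma,\,2bq^3/\gamma]$. Apply Lemma B.3 to the set given by Lemma B.2 in dimension $B$. ∎

The next lemma explains the threshold $N+r=d$. A sample can store one residual in its clean version and another in its poisoned version.

**Lemma B.5 (Assembly).** *Assume the hypotheses of Theorem 5.4, and let $g=\lceil4/\eta\rceil$. Suppose that $Y,Z\subset[-1,1]^d$ satisfy*
$$|Z|\le d,\qquad2|Y|+1\le\eta N/4,\qquad\dim\operatorname{span}Y\le\eta r/4.$$
*Then there are a dataset of size $N$ and dimension at most $r$, and a poison of budget $\epsilon_p$, such that*
$$h(\zeta)\ge\max\Big\{\|\zeta\|_Y,\ \frac{\epsilon_p}{4g}\|\zeta\|_Z\Big\}\qquad\text{for all }\zeta.$$

*Proof.* Include $x_\circ$ and the points $x_\circ\pm y/2$, for $y\in Y$, without poison. This gives $h(\zeta)\ge\|\zeta\|_Y\ge0$. There remain $N_1\ge(1-\eta/4)N$ samples. Since $r\le N$,
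$$r_1:=\min\{N_1,\ r-\dim\operatorname{span}Y\}\ge(1-\eta/4)r.$$

Partition $Z$ into at most $\lceil d/g\rceil$ groups $G$ of size at most $g$. Form a list consisting of the vectors $\frac{\epsilon_p}2z$ for $z\in Z$, and one vector $-\frac{\epsilon_p}{2g}\sum_{z\in G}z$ for each group. Every listed vector has sup-norm at most $\epsilon_p/2$. The length of the list is at most
$$d+\lceil d/g\rceil\le(1+\eta/2)d\le(1-\eta/4)(1+\eta)d\le N_1+r_1.$$

Give each remaining sample a clean value $x_\circ+v$ and a poisoned value $x_\circ-v'$, where $v$ and $v'$ are listed vectors or zero. By the count above, we can use every listed vector while keeping $v\ne0$ for at most $r_1$ samples. All points lie in the cube, the poisons respect the budget, and the clean dimension is at most $r$.

Comparison with the unpoisoned sample $x_\circ$ shows that $\zeta^Tv\le h(\zeta)$ for every listed vector $v$. Thus, within a group, the numbers $a_z=\frac{\epsilon_p}2\zeta^Tz$ satisfy $a_z\le h(\zeta)$ and $\sum_za_z\ge-gh(\zeta)$. It follows that $|a_z|\le2gh(\zeta)$. ∎

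**Proof of Theorem 5.4.**

*Upper bounds.* Proposition 4.1(2) gives $Q\le q_2:=\lfloor\log(2N)/I(\epsilon_w)\rfloor+1$, and $q_2\le r^{1/4}$ for large $d$. If $q_1:=\lfloor C\epsilon_p\sqrt r/\epsilon_w\rfloor+1$ is at most $q_2$, then Theorem 4.2 gives $Q\le q_1$.

*Lower bound in part 1.* The hypotheses imply $N\ge d/2$, so $\log N=\Theta(\log d)$. Since $Q\ge1$, it suffices to prove $Q>q$ for every positive integer
$$q\le c\min\{\epsilon_p\sqrt r/\epsilon_w,\ \log N/\epsilon_w^2\}.$$
For small $c$, such a $q$ satisfies $q\le d^{\eta/50}\log d$ and $qI(3\epsilon_w)\le(\eta/8)\log d$.

Choose a prime $B\in[\sqrt{\eta r}/10,\sqrt{\eta r}/5]$, so that $B=\Omega(d^{\eta/2})$. Apply Corollary B.4 with $n=B$, $\beta=3\epsilon_w$ and $\gamma=1/4$. The union $Y_0$ of the two resulting sets is $(q,2\epsilon_w)$-blocking, and
$$|Y_0|\le B+d^{6\eta/50+\eta/8+o(1)}\le2B.$$

Now apply Lemma B.3 to $Y_0$ with $n=d$ and $b=\lceil3/\eta\rceil$. For large $d$, we have $B^{b+1}\ge d$ and $\mu q^3\le1/2$. The lifted set satisfies $2|Y|+1\le5B^2\le\eta N/4$ and $\dim\operatorname{span}Y\le B^2\le\eta r/4$. Lemma B.5 therefore gives a poisoned dataset with
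$$2\epsilon_w\|\zeta\|_{(q)}\le\Big(\frac32+\frac{8gb\,\epsilon_wq}{B\epsilon_p}\Big)h(\zeta)\le2h(\zeta)$$
for all $\zeta$, provided $c$ is small. Hence $q^*>q$.

*Lower bound in part 2.* Fix $\theta\in(0,1)$. Apply Corollary B.4 with
$$n=d,\qquad\beta=(1+\theta)\epsilon_w,\qquad\gamma=\frac{\theta\epsilon_p}{8g},\qquad q=\Big\lfloor\frac{(1-\theta)\log N}{I(\beta)}\Big\rfloor.$$
Here $D=d^{o(1)}$ and $\beta\sqrt q=O(\sqrt{\log N})$, so $|Y|\le N^{1-\theta+o(1)}$. Lemma B.5 applies and gives
$$\beta\|\zeta\|_{(q)}\le(1+\gamma+\theta/2)h(\zeta)\le(1+\theta)h(\zeta).$$
Thus $Q>q$. Finally, $I'=\operatorname{artanh}$ is at most $3\epsilon_w$ on $[\epsilon_w,2\epsilon_w]$, so $I(\beta)\le(1+6\theta)I(\epsilon_w)$. Let $d\to\infty$ and then $\theta\to0$. ∎

**Proof of Theorem 5.6.** Fix $\theta\in(0,1)$.

*Lower bound.* Apply Corollary B.4 with $n=d$, $\beta=(1+\theta)\epsilon_w$, $\gamma=\theta/3$ and $q=\lfloor(1-\theta)\log m/I(\beta)\rfloor$. Then $D=m^{o(1)}$, so $2|Y|+1\le m$ for large $d$.

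Take the samples $x_\circ$, $x_\circ\pm y/2$ for $y\in Y$, and $x_\circ+z/2$ for $z\in Z$, and pad with copies of $x_\circ$. Their overlap is at least $\max\{\|\zeta\|_Y,\|\zeta\|_Z/2\}$. Hence $\beta\|\zeta\|_{(q)}\le(1+\theta)h(\zeta)$ for all $\zeta$, and $q^*>q$.

*Upper bound.* Let $q=\lceil(1+\theta)\log m/I(\epsilon_w)\rceil$, which is at most $d$ for large $d$. Suppose an unpoisoned dataset has $q^*>q$. By Proposition 4.1(1), the vectors $z_i=2(x_i-x_\circ)$ span $\mathbb R^d$.

For every sign vector $s$ supported on $[q]$ and every $\zeta$,
$$\epsilon_w\zeta^Ts\le h(\zeta)\le\max_i|\zeta^Tz_i|.$$
By convex separation, $\epsilon_ws=\sum_i\lambda_i(s)z_i$ with $\|\lambda(s)\|_1\le1$. All the vectors $\lambda(s)$ lie in the space
$$F=\Big\{\lambda\in\mathbb R^N:\sum_i\lambda_iz_i\text{ vanishes outside }[q]\Big\},$$
which has dimension $m+q$.

By Auerbach's lemma, $F$ has a basis $(\phi_k)$ with $\|\phi_k\|_1=1$ in which every coefficient of every $\lambda\in F$ is at most $\|\lambda\|_1$ in absolute value. Put $w_i=\sum_k|\phi_k(i)|$. Then $|\lambda_i(s)|\le w_i$ for all $s$, and $\sum_iw_i=m+q$.

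Let $u=\operatorname{artanh}\epsilon_w$. For large $d$ we have $\epsilon_wq\ge1/u$. Every real $a$ satisfies $a\le\epsilon_wq-u^{-1}+u^{-1}e^{u(a-\epsilon_wq)}$, so
$$\epsilon_wq\le\sum_i|\lambda_i(s)|\,|z_i^Ts|\le\epsilon_wq-\frac1u+\frac1u\sum_iw_ie^{u(|z_i^Ts|-\epsilon_wq)}.$$
Averaging over $s$ and using (1) gives $e^{qI(\epsilon_w)}\le2(m+q)$, which is false for large $d$. Letting $\theta\to0$ in both bounds completes the proof. ∎

### B.4 Proof of Theorem 5.7

A key may place its weight on any number of coordinates between $1$ and $q$, so we mix one poison for each dyadic scale. Since $\mathrm{err}_q$ is nonincreasing in $q$, we may round $q$ up to a power of two and adjust $c$. Put $\kappa=\epsilon_w/\epsilon_p\ge1$, and for $0\le l\le\log_2q$ put
$$k_l=q2^{-l},\qquad\pi_l=\frac1{(l+1)(l+2)}.$$
Then $\sum_l\pi_l<1$, and there is an absolute constant $c_0>0$ such that
$$\pi_l^4/k_l\ge c_0/q\qquad\text{for all }l.\tag{3}$$

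**Step 1: Reduction to a tail bound.** In both parts, $x-\bar x$ and $\delta^p$ will be independent and symmetric. The zero key has error $1$, so fix $\zeta\ne0$ and put $\Delta=\epsilon_w\|\zeta\|_{(q)}$.

If $\tau<\zeta^T\bar x$, the false positive probability is at least $1/2$. Otherwise, the false negative probability is at least
$$\mathbb P\big(\zeta^T(x-\bar x)+\zeta^T\delta^p\le-\Delta\big)\ge\tfrac14\max\Big\{\mathbb P\big(|\zeta^T(x-\bar x)|\ge\Delta\big),\ \mathbb P\big(|\zeta^T\delta^p|\ge\Delta\big)\Big\}.$$
It therefore suffices to bound one of these two probabilities from below.

**Step 2: A dichotomy.** Let $a_l$ be the $k_l$-th largest value of $|\zeta_j|$. Since $\|\zeta\|_{(q)}\le\sum_lk_la_l$, some level $l$ satisfies $\epsilon_wk_la_l\ge\pi_l\Delta$. Fix this level.

Let $\Sigma$ be $(\sigma,\mu)$-spread, with $\mu\le1/k_l$ and $q\le c\sigma^2/\epsilon_w^2$, and let $T\ge2\epsilon_wk_l/\pi_l$. We claim that one of the following holds.

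- **(a)** At least $k_l/2$ indices satisfy $T|\rho_j^T\zeta|\ge\Delta$. We call these indices *active*.
- **(b)** $\zeta^T\Sigma\zeta\ge64\Delta^2$.

Indeed, an inactive index has $|\rho_j^T\zeta|<a_l/2$. If (a) fails, the sum in Lemma B.1 over the $k_l$ largest coordinates is at least $k_la_l/4$. By that lemma and (3), for small $c$,
$$\zeta^T\Sigma\zeta\ge\frac{\sigma^2k_la_l^2}{32}\ge\frac{c_0\sigma^2\Delta^2}{32q\epsilon_w^2}\ge64\Delta^2.$$

We will also use a simple fact. A sum with independent uniform signs that has one coefficient of magnitude at least $\Delta$ has magnitude at least $\Delta$ with probability at least $1/2$.

**Step 3: Proof of part 1.** The construction does not depend on $\zeta$. For every level, choose a prime $B_l$ between $4\kappa k_l/(\eta\pi_l)$ and twice this number, and put $n_l=\lceil2B_l^2/(\eta\pi_l)\rceil$. Then $k_l\le n_l\le B_l^3$. By (3) and the hypothesis on $q$,
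$$n_l\le C\kappa^2k_l^2/\pi_l^3\le C\kappa^2q^2\le d.$$

Partition $[d]$ into at most $2d/n_l$ blocks of size at most $n_l$. In each block, use the hashing of Appendix B.3 with prime $B_l$ and degree $b=2$. Let $H_t$ and $M$ denote the direct sums over the blocks. Then $M$ is $(1,2/B_l)$-spread, and $2/B_l\le1/k_l$. Set $T_l=\epsilon_pB_l/2\ge2\epsilon_wk_l/\pi_l$, and define
$$v^{(l)}=\tfrac14H_t^Ty,\qquad p^{(l)}=T_l\sum_{\text{blocks }G}s_G\,\rho_{j_G}.$$
Here $t\in\mathbb F_{B_l}$, the sign vector $y$, the signs $s_G$ and the indices $j_G\in G$ are independent and uniform.

Residuals from different blocks have disjoint supports, so $\|p^{(l)}\|_\infty\le\epsilon_p$. The values of $v^{(l)}$ span at most $2dB_l^2/n_l\le\eta\pi_ld$ dimensions.

Let $x=x_\circ+v^{(l)}$ with probability $\pi_l$, and $x=x_\circ$ with the remaining probability. Independently, let $\delta^p=p^{(l)}$ with probability $\pi_l$, and $\delta^p=0$ otherwise. The clean dimension is at most $\eta d$. Both $x$ and $x+\delta^p$ lie in the cube because $\epsilon_p\le1/4$.

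Apply Step 2 with $\Sigma=M$ and $T=T_l$ at the level selected by $\zeta$. In case (a), some $j_G$ is active with probability at least $1-e^{-k_l/(2n_l)}\ge k_l/(4n_l)$. Hence, by (3),
$$\mathbb P(|\zeta^T\delta^p|\ge\Delta)\ge\frac{\pi_lk_l}{8n_l}\ge\frac{c\,\pi_l^4}{\kappa^2k_l}\ge\frac{c\,c_0}{\kappa^2q}.$$

In case (b), some $t$ has $\|H_t\zeta\|_2\ge8\Delta$. For this $t$, the Paley–Zygmund inequality gives $\mathbb P_y(|y^TH_t\zeta|\ge4\Delta)\ge3/16$. Hence
$$\mathbb P(|\zeta^T(x-x_\circ)|\ge\Delta)\ge\frac{3\pi_l}{16B_l}\ge\frac{c\,\pi_l^2}{\kappa k_l}\ge\frac{c\,c_0}{\kappa^2q}.$$
Step 1 now proves part 1.

**Step 4: Proof of part 2.** Use the residuals of the given covariance $\Sigma$, and put
$$T_l=\frac{2\epsilon_wk_l}{\pi_l},\qquad m_l=\Big\lfloor\frac{\epsilon_p^2}{10\,T_l^2\mu^2\log d}\Big\rfloor.$$
The hypothesis on $q$ and (3) give $m_l\ge1$ and $\mu\le1/k_l$. The assumption $\mu^2\ge1/d$ gives $m_lk_l\le d$.

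Let $p^{(l)}=T_l\sum_{i=1}^{m_l}s_i\rho_{j_i}$, with independent uniform signs $s_i$ and indices $j_i\in[d]$. Replace this vector by zero if its sup-norm exceeds $\epsilon_p$. The replacement preserves symmetry, and by Hoeffding's inequality it occurs with probability at most $2d^{-4}$. Independently of $x$, let $\delta^p=p^{(l)}$ with probability $\pi_l$, and $\delta^p=0$ otherwise.

In case (a) of Step 2, some $j_i$ is active with probability at least $m_lk_l/(4d)$. Since $d\ge4$,
$$\mathbb P(|\zeta^T\delta^p|\ge\Delta)\ge\pi_l\Big(\frac{m_lk_l}{8d}-\frac2{d^4}\Big)\ge\frac{\pi_lm_lk_l}{16d}\ge\frac{c}{\kappa^2q\,\mu^2d\log d},$$
where the last step uses (3).

In case (b), the Paley–Zygmund inequality gives $\mathbb P(|\zeta^T(x-\bar x)|\ge\Delta)\ge9/(16K)$.

Since $K\ge1$ and $\kappa^2q\mu^2d\log d\ge1$, Step 1 gives the claimed bound in both cases. ∎
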